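# Limits of Certification in Robust Sequential Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor schedules that must survive attacks are useful only if their performance can be certified. For the Robust Sequential submodular Maximization game (RSM), Tzoumas, Jadbabaie, and Pappas introduced the adaptive algorithm RAM, together with a posteriori and pre-failure performance bounds. We determine how accurate such bounds can be when the objective is monotone and submodular, has unrestricted curvature, and is given by a value oracle. Let $T$ be the horizon, and let at most $\beta\ge1$ elements fail per step.

First, predicting RAM's worst-case value before deployment, within a factor below $\beta(T-1)/12$, requires exponentially many queries. The order $\beta T$ is tight, and the task is NP-hard for Gaussian log-det objectives. Second, as $T$ grows, subexponentially many queries cannot estimate the optimal value of RSM within any fixed factor below $\beta+1$, even after a worst-case attack on RAM is observed. Third, for every $\beta\ge2$ this threshold is exact. A randomized polynomial-time algorithm, given the objective in advance, attains the factor $\beta+1+\epsilon$ and outputs a policy that achieves the certified value. For short horizons, the optimal factor is $\sqrt{\beta T}$ up to a square-root logarithm.

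## I. Introduction

Operators of failure-prone systems need numerical guarantees at two moments:

- *Before deployment.* A vehicle will choose its sensors adaptively, and some will be jammed. How much information is it sure to collect?
- *After an attack.* A sensor network has tracked a target despite failures. How much better could another activation policy have been guaranteed to do?

Both questions concern the game introduced in [1]:

$$f^\star=\max_{A_1}\min_{B_1}\cdots\max_{A_T}\min_{B_T}\ f\Big(\bigcup_{t=1}^T A_t\setminus B_t\Big).\tag{1}$$

At step $t$, the defender selects $A_t\subseteq V_t$ with $|A_t|=\alpha_t$. The attacker then removes $B_t\subseteq A_t$ with $|B_t|\le\beta_t$. Both players see all earlier moves. The sets $V_t$ are disjoint, and their union $V$ has $n$ elements.

Throughout, $f$ is non-decreasing and submodular, $f(\emptyset)=0$, and $f$ is accessed by value queries unless stated otherwise. We assume $m_t\triangleq\alpha_t-\beta_t\ge1$ and $\beta\triangleq\max_t\beta_t\ge1$. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$.

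At step $t$, RAM [1] takes the $\beta_t$ elements with the largest singleton values as *bait*. It adds $m_t$ other elements greedily, given the earlier survivors and ignoring the current bait. Ties are broken in a fixed order. We denote by $f^{\rm RAM}$ the smallest final value that an attacker can force against RAM. We denote by $M$ the set of survivors when exactly the baits are removed.

The a posteriori bounds of [1] replace the unknown $f^\star$ by a multiple of $f(M)$. Their pre-failure versions are computed offline when $T=1$, but only one step ahead when $T>1$. The a posteriori bounds are tight in the sense that some instances attain them. On other instances they miss the truth by a factor $T$ (Section IV-B). We ask how close to the truth *any* efficient bound can always be.

**Related work in combinatorial optimization.** For $T=1$, the algorithms in [2]–[4] find approximately optimal robust sets. Evaluating such a set is a different problem: it is size-constrained submodular minimization, for which Svitkina and Fleischer [5] proved an oracle lower bound of order $\sqrt{n/\log n}$. Goemans et al. [6] approximate $f$ everywhere by the square root of a modular function, which estimates $f^\star$ within $O(\sqrt n\log n)$.

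If $|V_t|=\alpha_t=\beta_t+1$, the defender has no choices and (1) is submodular hitting set. Iwata and Nagano [7] and Koufogiannakis and Young [8] approximate that problem within $\beta+1$, and the factor 2 is optimal for $\beta=1$ [7], [9]. These are the closest results to ours. They do not cover a maximizing player.

We borrow several techniques. Theorem 3 adapts the hidden-set construction of [5], [6]. Our algorithm builds on Pitt's inverse-weight sampling [10], its generalization in [8], and decreasing thresholds [11]. The "lock" in Theorem 2 uses the classical ideas of encoding Subset Sum in linear dependence [12] and of hiding one dependent set in a matroid [13].

**Related work in control.** Ye et al. [14] rule out constant-factor algorithms for sensor selection and sensor attack in steady-state Kalman filtering, unless P = NP. Their problems have a single stage and a non-submodular objective.

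**Contributions.**

- *RAM cannot be certified in advance.* Exponentially many queries are needed to tell whether RAM is within an additive constant of optimal or achieves only an $O(1/(\beta T))$ fraction of $f^\star$. The quantity $f(M)$ already gives the best possible order of prediction (Theorem 2).
- *A limit on a posteriori bounds.* Over long horizons, no efficient bound is always within a fixed factor below $\beta+1$ of RAM's true ratio (Theorem 3).
- *The limit is attained for $\beta\ge2$.* For arbitrary $V_t$ and $\alpha_t$, a randomized algorithm estimates $f^\star$ within $\beta+1+\epsilon$ (Theorem 4). Thus the defender's choices, and the alternation in (1), cost nothing beyond the hitting-set factor. For $\beta=1$, we show only that the threshold lies in $[2,3]$.

**Organization of the rest of the paper.** Section II gives the algorithm, Section III the limits and guarantees, and Section IV two applications. Section V concludes. The proofs are in the appendices.

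## II. A Certifying Algorithm: BC

We call the algorithm *Backward Certification* (BC). Unlike RAM, it queries $f$ over the whole horizon before play begins.

### A. Intuitive description

For a history of survivors $Y\subseteq V_1\cup\dots\cup V_{t-1}$, define the Bellman operator

$$(\mathcal T_t g)(Y)=\max_{A_t}\min_{B_t}\ g\big(Y\cup(A_t\setminus B_t)\big).$$

Then $f^\star=(\mathcal T_1\cdots\mathcal T_Tf)(\emptyset)$. These operators destroy submodularity. BC therefore works backward in time and replaces step $t$ by the addition of a random set $X\subseteq V_t$, which preserves submodularity.

The set $X$ is chosen to exploit a trade-off. Either step $t$ still adds much to $Y$, or $Y$ overlaps $X$ substantially and the value was collected earlier. The sum of the gain and the overlap will lie between some $\lambda_t$ and $\max\{\beta+1,3\}\lambda_t$, up to small errors, *for every history $Y$*. The certificate is essentially $\sum_t\lambda_t$.

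### B. Step-by-step description

The inputs are the instance, an accuracy $\epsilon\in(0,1]$, and a failure probability $\gamma\in(0,1)$.

*a) Normalization.* Let $\bar w$ be the maximum over $t$ of the $(\beta_t+1)$-th largest singleton value in $V_t$. Selecting the largest singletons guarantees $\bar w$, and removing the largest singletons shows that $f^\star\le n\bar w$. If $\bar w=0$, return $0$. Otherwise replace $f$ by $\min\{f,n\bar w\}$, which is submodular and has the same game value. Rescale so that $f\le1$ and $\bar w=1/n$. Set

$$\xi=\frac{\epsilon}{3nT(\beta+3)},\qquad K=\Big\lceil \xi^{-2}\big(n+\ln(2T/\gamma)\big)\Big\rceil,\qquad \delta=\frac1K .$$

*b) Backward pass.* BC maintains $K$ *scenarios* $Z^1,\dots,Z^K\subseteq V$, initially empty. For $t=T,\dots,1$, let $Z$ be a uniformly random scenario and put

$$g_t(Y)=\mathbb E f(Y\cup Z).$$

Apply rule c) or d), with $b=\beta_t$, $k=b+1$, and $m=m_t$. This gives a number $\lambda_t\geq 0$ and a random set $X\subseteq V_t$. Then replace the scenarios by $K$ independent samples of $Z\cup X$. The final scenarios define $g_0$.

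*c) One survivor ($m=1$).* Number the elements of $V_t$ so that the gains $w_i=g_t(i\mid\emptyset)$ are non-increasing, with $w_i=0$ for $i>|V_t|$. If $w_k=0$, take $X=\emptyset$ and $\lambda_t=0$. Otherwise draw $X$ independently of $Z$ as follows. For $b\geq2$, let $N=|\{i:w_i>w_k/b\}|$.

- **(C1)** If $b\le1$, include each $i\le k$ independently with probability $w_k/w_i$. Set $\lambda_t=w_k$.
- **(C2)** If $b\ge2$ and $N\ge k+2$, draw one element $i\le N$ with probability $\mu/w_i$, where $\mu$ normalizes the probabilities. Set $\lambda_t=(N-b)\mu$.
- **(C3)** If $b\ge2$ and $N\le k+1$, let $s=\min\{w_{k+1},w_k/b\}$. Draw one element $i\le k$ with probability $x_i=\nu/(w_i-s)$, where $\nu$ normalizes. If $s>0$, also include element $k+1$ independently with probability $s/w_{k+1}$. Set $\lambda_t=\nu+s$.

During play, the policy selects the $k$ elements with the largest gains $g_t(v\mid Y)$.

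*d) Several survivors ($m\ge2$).* We use a subroutine $\mathrm{Level}(j)$, where $1\le j\le m$. It maintains a list $a_1,a_2,\dots$ in $V_t$ and, for each scenario, a subset $X_1$ of the list. Define *credits* and *residuals* by

$$y_i=\mathbb E\Big[\mathbf 1\{a_i\in X_1\}\,f\big(a_i\mid Z\cup(X_1\cap\{a_1,\dots,a_{i-1}\})\big)\Big],\qquad d_v=\mathbb E f(v\mid Z\cup X_1).$$

Start with the empty list and $\mu=1$. Until the list has $b+j$ elements, make the first applicable move:

1. If an unlisted $v$ has $d_v\ge\mu$, append it and add it to $X_1$ in every scenario.
2. If some $y_i>\mu+\delta$, take the largest such $i$ and delete $a_i$ from $X_1$ in one scenario that contains it.
3. Decrease $\mu$ by $\delta$.

Then, $m-j$ times, append an unlisted element of largest residual and add it to $X_1$ in every scenario. Return

$$\lambda^0=\sum_{i>b}y_i,\qquad H=\{a_1,\dots,a_{b+j-1}\}.$$

BC runs $\mathrm{Level}(2)$, so $|H|=k$. Let $a^\star\in H$ have the smallest residual $\nu$. The set $X_2$ contains $a^\star$ and, if $\nu>0$, each other $v\in H$ independently with probability $\nu/d_v$. Set $X=X_1\cup X_2$ and $\lambda_t=\lambda^0+\nu$. During play, the policy selects the list.

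*e) Short-horizon variant.* If $T\le\beta$, rules c) and d) may be replaced as follows, with $j=\lceil\sqrt{\beta/T}\rceil$. If $m<j$, take $X=\emptyset$ and $\lambda_t=0$, and select arbitrarily. Otherwise run $\mathrm{Level}(j)$, take $X=X_1$ and $\lambda_t=\lambda^0$, and select the list.

*f) Output.* Return $L=\max\{\sum_t\lambda_t-3T\xi,\ 1/n\}$, converted to the original units. If the second term is larger, use the policy that selects the largest singletons.

### C. Running time

Level makes at most $n$ moves of type 1 and at most $nK$ of type 2. It makes at most $K$ moves of type 3, because move 1 always applies when $\mu=0$. All expectations that BC computes are averages over $K$ scenarios. Hence the numbers of queries and arithmetic operations are polynomial in $n$, $1/\epsilon$, and $\log(1/\gamma)$.

## III. Certification Limits and Guarantees

**Definition 1 (Estimation).** An algorithm *$\rho$-estimates* a quantity $q$ if, on every instance, it outputs with probability at least $2/3$ a number $L$ such that $L\le q\le\rho L$.

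### A. Pre-failure bounds for RAM

**Theorem 2 (Predicting RAM).**

*(i) Let $\beta,r\ge1$, $T=2r+1$, and $G=r\lceil\beta/2\rceil$. There is a family of instances with $\beta_t\le\beta$, $\alpha_t\le3\beta$, $|V_t|\le4\beta$, and $G\le f^\star\le G+3$, each of which satisfies*

$$f^{\rm RAM}\ge G\qquad\text{or}\qquad f^{\rm RAM}\le3.$$

*Deciding which case holds, with success probability $2/3$, requires at least $2^r/3$ queries. So does $\rho$-estimating $f^{\rm RAM}$ for any $\rho<\beta(T-1)/12$.*

*(ii) On every instance, both $f(M)$ and $f^\star$ lie between $f^{\rm RAM}$ and $(2\beta T+3)f^{\rm RAM}$.*

By (ii), RAM's ratio is always at least $1/(2\beta T+3)$. By (i), there are instances on which RAM is nearly optimal against every attack, yet no efficient offline certificate improves on that ratio by more than a constant factor. This holds even with one failure per step. It explains why the pre-failure bounds of [1] must be computed online when $T>1$.

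**Remark (Curvature).** For $\kappa\in(0,1]$, a modification of the family has curvature at most $\kappa$. It gives the same query bound for every $\rho<\big(3/G+12(1-\kappa)\big)^{-1}$ (Appendix B).

### B. A posteriori bounds

After an attack, the achieved value is known. Estimating the achieved ratio is then the same problem as estimating $f^\star$.

**Theorem 3 (Limit of a posteriori bounds).** *Fix $\beta,T\ge1$ and $Q\ge(3\beta T)^2$, and let $\Lambda=\log_2(8Q)$. Suppose an algorithm makes at most $Q$ queries and $\rho$-estimates $f^\star$ on all instances with horizon $T$, $\beta_t=\beta$, and $n\le3\beta T$. Then*

$$\rho\ge\Big(\frac1{\beta+1}+2\sqrt{\frac{\Lambda}{T}}\Big)^{-1}\qquad\text{and}\qquad\rho\ge\frac1{16}\min\Big\{\beta,\sqrt{\frac{\beta T}{\Lambda}}\Big\}.$$

*This remains true if the algorithm is also shown RAM's complete play against a worst-case attack of the attacker's choosing.*

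### C. Matching guarantees

**Theorem 4 (Guarantee of BC).** *Let*

$$\rho_0=\min\Big\{\max\{\beta+1,3\},\ 2+3\sqrt{\beta T}\Big\}.$$

*Run BC, using the short-horizon variant when the second term is smaller. With probability at least $1-\gamma$, its policy achieves at least $L$ against every attack, and*

$$L\le f^\star\le(\rho_0+\epsilon)L.$$

The guarantee holds even if the attacker knows BC's random choices.

**Corollary 5 (Exact threshold).** *For each fixed $\beta\ge2$ and unbounded $T$, the infimum of the factors within which $f^\star$ can be estimated in randomized polynomial time is $\beta+1$. For $\beta=1$, it lies in $[2,3]$. As a function of both $\beta$ and $T$, the optimal factor is $\min\{\beta,\sqrt{\beta T}\}$ up to a factor $O(\sqrt{\log(2\beta T)})$.*

The corollary follows by taking $Q$ polynomial in $\beta T$ in Theorem 3.

It has two consequences. First, dividing any policy's observed value by $(\rho_0+\epsilon)L$ gives an a posteriori bound within a factor $\rho_0+\epsilon$ of the true ratio. Running BC on each prefix of the horizon gives such a bound at every step.

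Second, a certified guarantee $L\ge f^\star/\rho$ for any policy is a $\rho$-estimate of $f^\star$. So for $\beta\ge2$ and long horizons, no policy has an efficient offline certificate with a better worst-case factor than BC's, up to $\epsilon$.

## IV. Applications

### A. Gaussian sensor scheduling

Consider a static state with a standard Gaussian prior. Sensor $v$ measures $C_vx$ with independent standard Gaussian noise, where $C_v$ is an integer matrix written in binary. The reduction in the log-determinant of the error covariance is

$$f(S)=\log_2\det\Big(I+\sum_{v\in S}C_v^\top C_v\Big).\tag{2}$$

**Corollary 6 (Explicit objectives).** *For every fixed $\beta\ge1$ and objectives of the form (2), it is NP-hard to estimate $f^{\rm RAM}$ within a factor below $\beta(T-1)/12$.*

The reduction uses a growing state dimension and exponentially large signal-to-noise ratios.

### B. Tracking with a redundant sensor

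Let $T\ge2$, $V_t=\{z_t,o_t\}$, and $(\alpha_t,\beta_t)=(2,1)$. All the sensors $z_t$ observe one common feature of value 2. Each $o_t$ observes its own feature of value 1.

There is only one policy, so RAM is optimal, and $f^\star=2$. However, $f(M)=T$ and the curvature is 1. After a worst-case attack, the a posteriori bound of [1] therefore certifies only the ratio $\frac12\cdot\frac2T=\frac1T$. BC certifies at least $1/(3+\epsilon)$.

## V. Conclusion

For monotone submodular objectives in the value-oracle model, the value of RSM can be certified within $\beta+1+\epsilon$ when $\beta\ge2$, and over long horizons no fixed factor below $\beta+1$ is possible. RAM's own worst-case value is much harder to certify: the optimal factor is $\Theta(\beta T)$. The exact threshold for $\beta=1$ and its exact dependence on curvature remain open.

## Appendix A: Preliminary lemmas

**Lemma 7 (Indistinguishability; cf. [5]).** *Let $f_0$ be fixed and $f_1$ random, with $\Pr[f_1(S)\ne f_0(S)]\le\pi$ for every $S$. Suppose no output is correct for both $f_0$ and a realization of $f_1$. Then an algorithm with success probability $2/3$ needs at least $1/(3\pi)$ queries.*

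*Proof.* Run a $Q$-query algorithm on both functions with the same random bits. The queries made on $f_0$ are independent of $f_1$, so the runs differ with probability at most $Q\pi$. When they agree, one of them errs. Hence $1-Q\pi\le2/3$. ∎

For the remaining lemmas, fix a step $t$ of BC and a history $Y$. Write $g=g_t$, and put

$$h(Y)=\mathbb Ef(Y\cup Z\cup X),\qquad \Delta=\mathbb Ef(X\mid Z),\qquad \Gamma(Y)=(\mathcal T_tg)(Y)-h(Y)+\Delta.$$

Each lower bound on $\Gamma$ below is proved for the selection made by BC's policy.

**Lemma 8 (One survivor).** *Under rule c), $\lambda_t\le\Gamma(Y)\le\max\{k,3\}\lambda_t$.*

*Proof.* Let $u_i=g(i\mid Y)\le w_i$, and let $\theta$ be the $k$-th largest $u_i$. Then $(\mathcal T_tg)(Y)=g(Y)+\theta$, and the policy attains this value. Since $X$ is independent of $Z$,

$$\Gamma(Y)=\theta+\mathbb E\big[g(X\mid\emptyset)-g(X\mid Y)\big].$$

The bracket equals $g(Y\mid\emptyset)-g(Y\mid X)$. It is therefore non-negative and non-decreasing in $X$, and so it is at least $w_i-u_i$ for each $i\in X$. Let $B$ consist of the $b$ elements with the largest $u_i$. Outside $B$ we have $u_i\le\theta$. With $\max\emptyset=0$, this gives

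$$\Gamma(Y)\ge\mathbb E\max_{i\in X\setminus B}w_i.\tag{3}$$

Let $A$ consist of the $k$ elements with the largest $u_i$. If $X$ meets $A$, then $g(X\mid Y)\ge\theta$. Hence

$$\Gamma(Y)\le W+J,\qquad W\triangleq\mathbb E\sum_{i\in X}w_i,\qquad J\triangleq\Pr[X\cap A=\emptyset]\,\min_{i\in A}w_i.\tag{4}$$

Note that $\min_{i\in A}w_i\le w_k$. In particular, the case $w_k=0$ is immediate.

*Case (C1).* Some $i\le k$ lies outside $B$, so (3) is at least $w_k=\lambda_t$. Also $W+J\le(k+1)w_k\le3\lambda_t$.

*Case (C2).* At least $N-b$ of the first $N$ elements lie outside $B$, and each contributes $\mu$ to (3). This proves the lower bound.

Since $W=N\mu$, it remains to show that $J\le k\lambda_t-W=b(N-k)\mu$. If $A\subseteq\{1,\dots,N\}$, then

$$J\le w_k\sum_{i\le N,\ i\notin A}\frac{\mu}{w_i}\le b(N-k)\mu.$$

Otherwise $J\le w_k/b$, and the claim follows from

$$\frac{w_k}{\mu}=\sum_{i\le N}\frac{w_k}{w_i}\le k+b(N-k)\le b^2(N-k).$$

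The last inequality holds because $(b^2-b)(N-k)\ge2b(b-1)\ge b+1$.

*Case (C3).* Here $x_iw_i=\nu+x_is$, so $W=k\nu+2s$ and $k\lambda_t-W=(b-1)s$. We check that $J\le(b-1)s$.

- If $A=\{1,\dots,k\}$, then $J=0$.
- If $A$ contains an index above $k+1$, then $J\le w_{k+2}\le s$, because $N\le k+1$.
- Otherwise $k+1\in A$ and $J\le w_{k+1}-s$. This is zero if $s=w_{k+1}$, and at most $(b-1)s$ if $s=w_k/b$.

For the lower bound, suppose first that $s=0$. Any $i\le k$ outside $B$ then contributes $\nu=\lambda_t$ to (3). If $s>0$, two of the first $k+1$ elements lie outside $B$. If they are $i\le k$ and $k+1$, then (3) is at least

$$x_iw_i+(1-x_i)s=\nu+s.$$

If they are $i,i'\le k$, then (3) is at least $2\nu+(x_i+x_{i'})s$. This is at least $\nu+s$, because $w_k\ge bs$ gives

$$(1-x_i-x_{i'})s\le(b-1)x_ks=\frac{(b-1)s}{w_k-s}\,\nu\le\nu.\qquad∎$$

**Lemma 9 (Leveling).** *$\mathrm{Level}(j)$ returns a list $A$ of $b+m$ elements such that:*

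*(a) $\mathbb Ef(X_1\mid Z)\le(1+b/j)\lambda^0+2b\delta$;*

*(b) $\mathbb Ef(X_1\setminus B\mid Z)\ge\lambda^0-2b\delta$ whenever $|B|\le b$;*

*(c) $d_v\le\lambda^0/m+\delta$ for every $v\in V_t\setminus H$.*

*Proof.* Moves 1–3 preserve two invariants: every unlisted $v$ has $d_v\le\mu+\delta$, and every listed $a_i$ has $\mu\le y_i\le\mu+2\delta$. They hold initially because $f\le1$.

Move 1 creates a credit in $[\mu,\mu+\delta]$, leaves the other credits unchanged, and increases no residual. Moves 2 and 3 occur only when every unlisted residual is below $\mu$. Each raises $d_v-\mu$ by at most $\delta$, since one scenario has weight $\delta$.

In move 2, $y_i$ falls by at most $\delta$ and the earlier credits do not change. The later credits were at most $\mu+\delta$, and by submodularity each rises by an amount in $[0,\delta]$. Before move 3, all credits are at most $\mu+\delta$. This proves the invariants.

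The last $m-j$ elements receive credits at most $\mu+\delta$. So at termination all credits are at most $\mu+2\delta$, the first $b+j$ are at least $\mu$, and $\lambda^0\ge j\mu$.

The chain rule gives $\mathbb Ef(X_1\mid Z)=\sum_iy_i\le b(\mu+2\delta)+\lambda^0$, which proves (a). Submodularity gives

$$\mathbb Ef(X_1\setminus B\mid Z)\ge\sum_{a_i\notin B}y_i\ge b\mu+\lambda^0-b(\mu+2\delta),$$

which proves (b).

A listed element outside $H$ belongs to $X_1$ in every scenario, so its residual is zero. An unlisted $v$ has $d_v\le y_i+\delta$ for every $i$. This follows from the invariants for $i\le b+j$, and from the greedy choice for $i>b+j$. Averaging over the $m$ indices $i>b$ proves (c). ∎

**Lemma 10 (Remaining rules).** *Under rule d),*

$$\lambda_t-2n\delta\le\Gamma(Y)\le\max\{k,3\}\lambda_t+2n\delta.$$

*Under rule e),*

$$\lambda_t-2n\delta\le\Gamma(Y)\le(2+b/j)\lambda_t+j/n+2n\delta.$$

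*Proof.* Suppose the policy selects the list $A\supseteq X$ and the attacker removes $B$. By monotonicity and then submodularity,

$$h(Y)-g\big(Y\cup(A\setminus B)\big)\le\mathbb Ef\big(X\mid Z\cup(X\setminus B)\big)=\Delta-\mathbb Ef(X\setminus B\mid Z).$$

Hence $\Gamma(Y)\ge\min_B\mathbb Ef(X\setminus B\mid Z)$.

Under rule d), some element of $H$ lies outside $B$. Since $X_2$ is independent of the scenario,

$$\mathbb Ef(X\setminus B\mid Z)\ge\mathbb Ef(X_1\setminus B\mid Z)+\mathbb Ef(X_2\setminus B\mid Z\cup X_1)\ge\lambda^0-2b\delta+\nu.$$

For the upper bound, Lemma 9(a) gives $\Delta\le(1+b/2)\lambda^0+2b\delta+k\nu$. Against any selection, the attacker can remove the selected elements of $H\setminus\{a^\star\}$, and further elements until exactly $m$ survive. By Lemma 9(c), and since $a^\star\in X$, the survivors $P$ satisfy

$$g(Y\cup P)\le h(Y)+\sum_{v\in P}\mathbb Ef(v\mid Z\cup X)\le h(Y)+\lambda^0+m\delta.$$

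Thus $\Gamma(Y)\le(2+b/2)\lambda^0+k\nu+2n\delta$. Finally, $2+b/2\le\max\{k,3\}$.

Under rule e) with $m\ge j$, the lower bound follows in the same way from Lemma 9(b). For the upper bound, the attacker instead excludes the $b$ elements of $H$ with the largest singleton values. By the normalization, each of the other $j-1$ elements of $H$ has singleton value at most $1/n$. Hence

$$g(Y\cup P)\le h(Y)+\lambda^0+m\delta+j/n,$$

and Lemma 9(a) completes the bound.

If $m<j$, then $X=\emptyset$. Removing the $b$ largest selected singletons gives $0\le\Gamma(Y)\le m/n$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 6

*Construction.* Take positive integers $c_1,\dots,c_r$ and an integer $c$. Put $w=1/(r+4)$ and $\eta=w/(4\beta r)$. Each element carries some weighted points, and possibly a vector in the space with basis $e_0,\dots,e_r$. Define

$$f(S)=w\cdot\operatorname{rank}(\text{vectors of }S)+\text{total weight of the points covered by }S.$$

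This function is non-decreasing and submodular. There are three kinds of steps.

*Lock steps*, $t\le r$. Here $(\alpha_t,\beta_t)=(2,1)$. The two elements carry the vectors $e_t$ and $e_t+c_te_0$.

*Switch step*, $t=r+1$. Here $(\alpha_t,\beta_t)=(1,0)$ and $V_t=\{p,q\}$. Element $q$ carries the vector $e_1+\dots+e_r+ce_0$ and a private point of weight $w$. Element $p$ carries $e_0$ and all the points $P'_{t,i}$ defined below, whose total weight is $2\eta\beta r=w/2$.

*Main steps*, $r+2\le t\le2r+1$. Here $(\alpha_t,\beta_t)=(3\beta,\beta)$. For each $i\le\beta$ there are four elements:

| Element | Points covered |
|---|---|
| bait $z_{t,i}$ | one point of weight $2$, common to all baits of all steps |
| primary $a_{t,i}$ | $P_{t,i}$ of weight $1$, and a private point of weight $3\eta$ |
| backup $a'_{t,i}$ | $P_{t,i}$, and $P'_{t,i}$ of weight $2\eta$ |
| filler $o_{t,i}$ | a private point of weight $\eta$ |

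Apart from the common point and the points $P_{t,i}$, the total available value is

$$(r+1)w+w+6\eta\beta r=1-w/2.$$

*The optimal value.* If all primaries and backups are selected, uncovering a point $P_{t,i}$ takes two removals. Hence $f^\star\ge G$. Conversely, the attacker can always keep $\lfloor\beta/2\rfloor$ of these points uncovered in each main step. Hence $f^\star\le G+3$.

*RAM at the switch.* At least one element survives each lock step. If two survive some lock step, the survivors span the whole space. The gains of $p$ and $q$ are then $w/2$ and $w$, so RAM selects $q$.

Otherwise the surviving vectors are $e_t+\sigma_tc_te_0$ for some $\sigma\in\{0,1\}^r$. They do not span $e_0$, so $p$ gains $3w/2$. They span the vector of $q$ exactly when

$$\sum_t\sigma_tc_t=c.\tag{5}$$

Thus $q$ gains $w$ if (5) holds and $2w$ otherwise. The attacker can therefore make RAM select $p$ if and only if (5) has a solution.

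*RAM in the main steps.* The $z_{t,i}$ have the largest singleton values, so they are RAM's bait. The greedy phase first takes all the primaries, each with gain $1+3\eta$.

If $p$ was not selected, the backups then gain $2\eta$ and beat the fillers. So $f^{\rm RAM}\ge G$ when (5) has no solution.

If $p$ was selected, the backups gain nothing and RAM takes the fillers. The attacker removes the primaries, and no point $P_{t,i}$ is covered. So $f^{\rm RAM}\le3-w/2$ when (5) has a solution.

*Query bound.* Let $c_t=2^{t-1}$. Take $c=-1$ for $f_0$, and take $c$ uniform in $\{0,\dots,2^r-1\}$ for $f_1$. The value $f(S)$ depends on $c$ only through whether the other vectors of $S$ span that of $q$.

- If $S$ misses a lock step, they do not.
- If $S$ meets every lock step and contains $p$ or both elements of some lock step, they do.
- Otherwise $S$ determines a single $\sigma$, and they do for just one value of $c$.

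Lemma 7 applies with $\pi=2^{-r}$. Since $G/3\ge\beta(T-1)/12$, part (i) follows.

*Part (ii).* Clearly $f^{\rm RAM}\le f(M)$ and $f^{\rm RAM}\le f^\star$. Let $R=\bigcup_tR_t$ be RAM's survivors under a worst-case attack, and let $R_{<t}$ be those before step $t$. Let $d_1\ge\dots\ge d_{m_t}$ be RAM's greedy gains at step $t$.

Among the baits and the first greedy pick, at least one element survives. Each of them has singleton value at least $d_1$, so $d_1\le f(R)$. By submodularity,

$$f(R_t\mid R_{<t})\ge\sum_id_i-\beta d_1.$$

Let $P_t\subseteq V_t$ be any set of $m_t$ non-bait elements. The greedy rule gives

$$f(P_t\mid R_{<t})\le\sum_id_i+m_td_{m_t}\le2\sum_id_i\le2f(R_t\mid R_{<t})+2\beta f(R).$$

Consequently,

$$f\Big(\bigcup_tP_t\Big)\le f(R)+\sum_tf(P_t\mid R_{<t})\le(2\beta T+3)f(R).$$

The set $M$ has the form $\bigcup_tP_t$. So do the survivors of any policy, if the attacker always spends its full budget and removes selected baits first. This proves (ii). ∎

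*Proof of the remark on curvature.* Replace $f(S)$ by $\kappa f(S)+2(1-\kappa)|S|$. Singleton values are at most 2 and gains are at least $2(1-\kappa)$, so the curvature is at most $\kappa$. RAM's choices do not change.

At least $N'=r+1+2\beta r$ elements always survive, and exactly $N'$ survive the attack above. Since $G\le N'\le6G$, the two cases become $f^{\rm RAM}\ge G$ and $f^{\rm RAM}\le3+12(1-\kappa)G$. ∎

*Proof of Corollary 6.* Let (5) be an instance of Subset Sum. Regard the lock space as one block of coordinates, and each point as a one-dimensional block. Then

$$f(S)=\sum_\ell w_\ell\operatorname{rank}F_\ell(S),$$

where $w_\ell$ is the weight of block $\ell$ and $F_\ell(S)=\sum xx^\top$ is summed over the integer vectors $x$ that $S$ carries in that block.

For an integer positive semidefinite matrix $F$, the polynomial $\det(I+\tau F)$ has non-negative integer coefficients and degree $\operatorname{rank}F$. So for $\tau\ge1$,

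$$\tau^{\operatorname{rank}F}\le\det(I+\tau F)\le\tau^{\operatorname{rank}F}\det(I+F).$$

Choose a polynomially bounded multiple $D$ of $2/\eta$ with

$$D\ge\frac{10}{\eta}\sum_\ell\log_2\det\big(I+F_\ell(V)\big).$$

Give $C_v$ a row $2^{Dw_\ell/2}x^\top$ for each vector $x$ that $v$ carries in block $\ell$. All weights are multiples of $\eta$, so the entries are integers of polynomial length.

The objective (2), divided by $D$, now lies between $f$ and $f+\eta/10$. Every comparison used in the analysis of RAM has margin at least $\eta$, so that analysis is unchanged. Hence $f^{\rm RAM}\le3D$ if (5) is solvable, and $f^{\rm RAM}\ge GD$ otherwise. ∎

## Appendix C: Proof of Theorem 3

We choose below an integer $m\in[1,\beta]$ and a real $\ell\ge2$, with $mT\ge2$. Set $\alpha_t=\beta+m$. Let $V_t$ consist of $\beta$ *decoys* and a set $W_t$ of $\beta+m$ other elements, and put $W=\bigcup_tW_t$. Let $R$ be the union of independent, uniformly random $m$-subsets of the sets $W_t$.

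Let $\phi(S)=2$ if $S$ contains a decoy, and $\phi(S)=0$ otherwise. Define the non-decreasing submodular functions

$$f_0(S)=\phi(S)+\min\{mT,\ |S\cap W|\},$$

$$f_1(S)=\phi(S)+\min\big\{mT,\ |(S\cap W)\setminus R|+\min\{|S\cap R|,\ell\}\big\}.$$

Selecting $W_t$ at every step shows that $f_0$ has game value at least $mT$. Removing the selected elements of $W_t\setminus R$ shows that $f_1$ has game value at most $\ell+2$.

*The observed attack does not help.* For either function, RAM selects the decoys and $m$ elements of $W_t$. Removing those $m$ elements at every step leaves the value 2. This attack is worst-case: any attack either leaves a decoy, or leaves $mT$ elements of $W$, whose value is at least $\min\{mT,\ell\}\ge2$.

An algorithm can simulate this play itself with at most $n^2\le Q$ queries. It therefore suffices to consider algorithms that make $2Q$ queries and observe nothing else.

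*Indistinguishability.* Fix $S$, and fix a subset $S'\subseteq S\cap W$ of size $\min\{mT,|S\cap W|\}$. If $f_1(S)\ne f_0(S)$, then $|S'\cap R|>\ell$. The variable $|S'\cap R|$ is a sum of independent hypergeometric variables, with mean at most $m^2T/(\beta+m)$.

If $\Pr[|S'\cap R|>\ell]\le2^{-\Lambda}=1/(8Q)$ for every $S$, then Lemma 7 yields

$$\rho\ge\frac{mT}{\ell+2}.\tag{6}$$

*First bound.* The bound is trivial for $T=1$. Otherwise take $m=1$ and $\ell=T/(\beta+1)+\sqrt{T\Lambda}$. Hoeffding's inequality bounds the probability by $e^{-2\Lambda}\le 2^{-\Lambda}$. Since $\sqrt{T\Lambda}\ge2$, (6) gives the claim.

*Second bound.* The bound is trivial if $\Lambda>\beta T$. Otherwise take

$$m=\big\lceil\sqrt{\beta\Lambda/T}\,\big\rceil\le\beta,\qquad \ell=6m^2T/\beta.$$

Then $m^2T/\beta\ge\Lambda\ge6$, so $mT\ge2$. We use the Chernoff bound $\Pr[U\ge\ell]\le2^{-\ell}$ for $\ell\ge6\,\mathbb EU$, which also holds for sampling without replacement [15]. It bounds the probability by $2^{-\Lambda}$.

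Now (6) gives $\rho\ge\beta/(8m)$. Since $m\le2\max\{1,\sqrt{\beta\Lambda/T}\}$, the claim follows. ∎

## Appendix D: Proof of Theorem 4

Let $h_t$ be the function $h$ of step $t$. Given the scenarios of step $t$, the value $g_{t-1}(Y)$ is an average of $K$ independent variables in $[0,1]$ with mean $h_t(Y)$. By Hoeffding's inequality and a union bound,

$$|g_{t-1}(Y)-h_t(Y)|\le\xi\quad\text{for all }t\text{ and }Y,$$

except with probability $2T\,2^ne^{-2K\xi^2}\le\gamma$. Assume this event.

Put $\bar g_t=g_t-g_t(\emptyset)$ and $\rho=\max\{\beta+1,3\}$. Note that

$$\Gamma(Y)=(\mathcal T_t\bar g_t)(Y)-\big(h_t(Y)-h_t(\emptyset)\big),$$

and that $2n\delta\le\xi$. Lemmas 8 and 10 therefore give, for every history $Y$,

$$\bar g_{t-1}(Y)+\lambda_t-3\xi\ \le\ (\mathcal T_t\bar g_t)(Y)\ \le\ \bar g_{t-1}(Y)+\rho\lambda_t+3\xi.\tag{7}$$

The policy's selection satisfies the left inequality against every removal. Since $\bar g_T=f$ and $\bar g_0(\emptyset)=0$, telescoping along any play shows that the policy achieves at least $\sum_t\lambda_t-3T\xi$. Selecting the largest singletons achieves $1/n$. Hence the returned policy achieves $L$, and $L\le f^\star$.

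The operators $\mathcal T_t$ preserve order and commute with the addition of constants. Iterating the right inequality of (7) gives

$$f^\star\le\rho\sum_t\lambda_t+3T\xi\le\rho L+3T\xi(\rho+1)\le(\rho+\epsilon)L,$$

where we used $\rho\le\beta+2$ and $L\ge1/n$.

In the short-horizon variant, (7) holds with $\rho=2+\beta/j$ and an extra term $j/n\le jL$ on the right. The same argument gives

$$f^\star\le(2+\beta/j+jT+\epsilon)L\le(2+2\sqrt{\beta T}+T+\epsilon)L.$$

For $T\le\beta$, this is at most $(2+3\sqrt{\beta T}+\epsilon)L$. For $T>\beta$, the first term of $\rho_0$ is the smaller one, so the variant is not needed. ∎
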